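# Tie, Then Split: The Minimax Rate of Selfish Personalized Learning under Label Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer that holds the target client's kind of data, but names the classes differently, has a large gradient bias. Weighting and clustering methods therefore discard it. We determine, up to logarithmic factors, what such peers are worth in smooth non-convex optimization. Suppose an unknown set of $n$ clients matches the target up to unknown permutations of $C$ labels and a residual gradient bias $\zeta$. After $T$ rounds, the optimal squared gradient norm is the smaller of the training-alone rate and $\sigma/\sqrt{nT}+C^2(\zeta^2+\sigma^2/T)$. Linear speedup is thus possible even when no two clients share a labeling and the permutations are not identifiable. The price is a factor $C^2$, which no gradient-based algorithm can avoid. For unknown rotations in place of permutations, we show that the speedup can be only polylogarithmic.

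## 1 Introduction

In selfish personalization, one client uses the gradients of its peers to improve its own model. Kiselman and Levy (2026) choose aggregation weights for this task by minimizing a convergence bound. Their method, SP-CACW, attains the rate $\sigma/\sqrt{n_0T}$ when $n_0$ clients share the target's distribution and the other biases are constant. This is the rate of an oracle that knows the target's cluster.

Their MNIST experiments raise a question that this theory leaves open. In one experiment the clients differ by a permutation of the labels, and in the other by a rotation of the images. Every discarded client holds a transformed copy of the target's own problem. Is the cluster oracle the right limit, or can the target use all of these clients?

The natural plan is to estimate each transformation and then average. It fails for two reasons. First, two labels may be indistinguishable early in training and differ sharply later. Second, a peer with two labels interchanged is queried at the wrong point, where its gradient may be unrelated to the target's.

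Let $\Delta$ be the initial loss gap and $L$ the smoothness constant. We prove that, up to logarithmic factors, the minimax squared gradient norm is

$$
\frac{\Delta L}{T}+\min\left\{\sigma\sqrt{\frac{\Delta L}{T}},\ \ \sigma\sqrt{\frac{\Delta L}{nT}}+C^2\Big(\zeta^2+\frac{\sigma^2}{T}\Big)\right\}. \tag{1}
$$

The lower bound for the $\zeta$ term requires $C$ to be at least logarithmic in the other parameters. We make three contributions.

- **Linear speedup beyond the cluster oracle.** We attain (1) under bounded variance alone. We assume no separation between labels or clusters, and nothing about the distributions of the other clients (Theorems 3.2 and 4.2).
- **A matching lower bound.** Unknown labels cost about $C^2\sigma^2/\varepsilon^2$ rounds at accuracy $\varepsilon$. They also lower the tolerable bias from $\varepsilon$ to about $\varepsilon/C$ (Theorem 5.1).
- **Rotations can be much harder.** There is an action of the rotation group for which exact rotated copies of the target give at most a polylogarithmic speedup (Corollary 5.2).

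**Related Work.** Weighted aggregation (Chayti et al., 2021; Even et al., 2022; Tupitsa et al., 2024; Philippenko et al., 2025) and clustering (Ghosh et al., 2020; Werner et al., 2023) benefit from peers whose gradients or Hessians are close to the target's at the same point. A relabeled peer need not satisfy either condition. Methods with a shared representation and personal heads (Collins et al., 2021; Pillutla et al., 2022) accommodate label switching, but do not average the noise in the heads.

Permutation matching is used to merge trained networks (Wang et al., 2020; Ainsworth et al., 2023). Multi-reference alignment (Perry et al., 2019) estimates a fixed signal from transformed copies. Our problem differs because the unknown transformation also determines where the next sample is taken. We know of no earlier minimax result for it.

Several ingredients are borrowed. Keeping parameters equal until it pays to separate them appears in deterministic annealing (Rose, 1998) and splitting descent (Liu et al., 2019). Random thresholds that make independent estimates agree are a tool of replicable learning (Impagliazzo et al., 2022). Other sources are credited where they are used.

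## 2 Problem Setup

**Protocol.** There are clients $0,\dots,M-1$, and client $0$ is the target, with objective $f$. In each round it sends one point to each client $i$ and receives one stochastic gradient $g^{(i)}$ at that point. Samples are independent across rounds and clients. The points may differ between clients. Our algorithm only sends relabeled copies of a single model.

**Relabelings.** A model $w\in\mathbb R^{d_0}\times(\mathbb R^{d_1})^C$ has a shared block $w[0]$ and a block $w[j]$ for each label $j\in\{1,\dots,C\}$. A permutation $\pi$ acts by $(\pi w)[\pi(j)]=w[j]$ and fixes the shared block.

**Assumption 2.1 (Smoothness).** The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

The origin may be replaced by any starting point whose label blocks are equal.

**Assumption 2.2 (Relabeled cluster).** There are an unknown set $S\ni0$ of $n$ clients and unknown permutations $\pi_i$ such that, for all $i\in S$ and all $w$, the vector $\pi_i^{-1}g^{(i)}(\pi_iw)$ has mean $\nabla f(w)+b^{(i)}(w)$ and total variance at most $\sigma^2$. Here $\|b^{(i)}(w)\|\le\zeta$, $b^{(0)}=0$, and $\pi_0$ is the identity. The other clients have arbitrary oracles.

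We speak of **pure label switching** when $n=M$ and the law of $\pi_i^{-1}g^{(i)}(\pi_iw)$ does not depend on $i$. This holds for a softmax classifier when $w[j]$ is the output row of class $j$ and the clients differ only in their class names.

Let $T^*$ be the least number of rounds in which some algorithm finds $w$ with $\|\nabla f(w)\|\le\varepsilon$ with probability at least $2/3$, on every instance in every dimension. Algorithms know the numerical parameters. Write

$$
K=\frac{\Delta L}{\varepsilon^2},\qquad V=\frac{\sigma^2}{\varepsilon^2},\qquad \Lambda=\ln(MKV).
$$

We assume that $C\ge2$, that $V\ge1$, and that $K$ exceeds an absolute constant. Training alone takes $O(KV)$ rounds (Ghadimi and Lan, 2013). This already meets our upper bounds when $C^2>K$, so Sections 3 and 4 assume $C^2\le K$.

## 3 Our Basic Approach

**Design Philosophy: Tie the Labels That Cannot Be Told Apart.** If two blocks of the model are equal, interchanging them changes nothing. We therefore keep blocks equal for as long as descent is possible. When descent stalls at a non-stationary point, the gradient must differ among tied labels. That difference lets every peer separate its own labels in the same way.

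**Formulation: Tied Descent.** The target maintains a partition of the labels into *cells*. Let $E$ be the subspace of models whose blocks agree within each cell, and let $P$ be the orthogonal projection onto $E$. The target also keeps a permutation $\hat\pi_i$ for each client. The *report* of client $i$ at $w\in E$ is

$$
P\hat\pi_i^{-1}g^{(i)}(\hat\pi_iw).
$$

Suppose $i\in S$ and $\hat\pi_i(A)=\pi_i(A)$ for every cell $A$. Then $\hat\pi_iw=\pi_iw$ and $P\hat\pi_i^{-1}=P\pi_i^{-1}$. The report therefore estimates $P\nabla f(w)$ with bias at most $\zeta$ and variance at most $\sigma^2$, although $\pi_i$ is still unknown inside each cell.

We use two large absolute constants, with $c_1$ chosen before $c_2$. Put $k=\lceil c_1\Lambda\rceil$, and let $B$ be the least multiple of $k$ exceeding $c_2V(1/n+C\Lambda^2/K)$.

A *robust mean with batch size $u$* draws $k$ batch averages of $u$ samples each. It returns the average that is the center of the smallest ball containing more than half of them. For samples of total variance $v$, its error is at most

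$$
6\sqrt{v/u}\quad\text{with probability at least }1-e^{-k/8}. \tag{2}
$$

Indeed, with this probability more than half of the averages lie within $2\sqrt{v/u}$ of the mean, by Chebyshev's and Hoeffding's inequalities (see Hsu and Sabato, 2016).

**Algorithm 1 (Tie, Then Split).** Start with $w=0$, one cell, and all $\hat\pi_i$ equal to the identity. Repeat at most $4000K$ times:

- With probability $C/K$, **check**. Compute a robust mean $\hat g$ of the target's gradient at $w$, with batch size $\lceil c_2\Lambda^2V\rceil$. If $\|\hat g\|\le7\varepsilon/8$, return $w$. Otherwise, if $\|P\hat g\|\le\varepsilon/2$, call Split.
- With the remaining probability, **descend**. Let $m$ be the average of $B$ reports from every client, and set $w\leftarrow w-m/L$.

### 3.1 Splitting the Cells

Split has four steps.

1. Draw $z\sim\mathcal N(0,I_{d_1})$. For each cell $A$, let $a_A$ be a median of $\{\langle z,\hat g[j]\rangle:j\in A\}$, and put $y_j=\langle z,\hat g[j]\rangle-a_A$ for $j\in A$. Redraw $z$ until $\sum_jy_j^2\ge\varepsilon^2/4$.
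2. Sort the magnitudes as $|y|_{(1)}\ge|y|_{(2)}\ge\cdots$. Choose $s$ maximizing $s|y|_{(s)}^2$, and put $\delta=|y|_{(s)}$.
3. For each client $i$, cell $A$ and label $j\in\hat\pi_i(A)$, let $y^{(i)}_j$ be a robust mean of $\langle z,g^{(i)}(\hat\pi_iw)[j]\rangle-a_A$, with batch size $u_s=\lceil c_2\Lambda^3sCV\rceil$. All labels use the same gradient samples.
4. Divide $[\delta/2,3\delta/4)$ into $40s$ equal slots. Choose uniformly a slot containing none of the numbers $|y^{(0)}_j|$, and let $\theta$ be its midpoint. Cut each cell $A$ into three parts by comparing $y^{(0)}_j$ with $\pm\theta$. Cut $\hat\pi_i(A)$ likewise using $y^{(i)}$. If the sizes match, update $\hat\pi_i$ to map each part to its counterpart.

The precision depends on $s$, so a split that separates few labels is cheap.

A client $i\in S$ becomes *lost* the first time its parts differ from the $\pi_i$-images of the target's parts. Until then it is *retained*. An *accident* is one of the estimation failures listed in Appendix A.

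**Lemma 3.1 (Splitting).** Suppose $\zeta^2\le\varepsilon^2/(c_2C^2\Lambda^3)$. An accident occurs with probability at most $1/50$. Before the first accident:

- (a) Each split strictly refines the partition, and the values of $s$ sum to at most $7C\Lambda$.
- (b) Each client of $S$ is lost with probability at most $1/100$. Under pure label switching, the probability that any client is lost is at most $1/100$.

These statements hold however the directions $m\in E$ are chosen.

### 3.2 Illustrative Case Study: Pure Label Switching

**Theorem 3.2.** Under pure label switching, with probability at least $2/3$, Algorithm 1 returns a point with $\|\nabla f(w)\|\le\varepsilon$ within

$$
O\!\left(K\Lambda+\frac{KV}{M}+C^2V\Lambda^5\right)
$$

rounds. Its expected computation is polynomial in the number of rounds, $M$ and the dimension.

The proof is in Appendix B. If all clients have different labelings, the cluster oracle has $n_0=1$ and rate $\sigma/\sqrt T$. Theorem 3.2 gives $\sigma/\sqrt{MT}+\tilde O(C^2\sigma^2/T)$. The leading term is the one obtained with all permutations known.

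## 4 Our Refined Approach

In general, some clients lie outside $S$, and some clients of $S$ get lost without the target noticing. A plain average is then unsafe.

### 4.1 Aggregating Unreliable Reports

We use sleeping experts (Freund et al., 1997) indexed by coalitions, an approach related to the collaborative prediction of Christiano (2016). The weight update follows the idea of Catoni (2012), so only second moments are needed.

Put $\rho^2=K\varepsilon^2/(648C\Lambda)$ and $\lambda=108\rho^2$. Given a distribution $q$ on points $v_a$, with mean $\bar v$, and a vector $Y$, the *update of $q$ by $Y$* is

$$
q^+(a)\propto q(a)(1+x_a+x_a^2-\kappa_a),\qquad
x_a=\frac{\langle Y-\bar v,v_a-\bar v\rangle}{\lambda},\qquad
\kappa_a=\frac{9\rho^2\|v_a-\bar v\|^2}{\lambda^2}. \tag{3}
$$

We keep weights on the nonempty coalitions $H$ of clients, initially $1/(M\binom M{|H|})$. We also keep weights on the clients, initially uniform. Both are reset after every split. A descent direction is computed in $4B$ rounds, with fresh samples in each step.

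1. Compute a robust mean of the target's reports with batch size $B/k$. Let $\mathcal B\subset E$ be the ball of radius $\rho$ around it.
2. Average $B$ reports of each client $i$ to get $X^{(i)}$. Let $v_H$ be the projection onto $\mathcal B$ of $|H|^{-1}\sum_{i\in H}X^{(i)}$.
3. Average $B$ more reports to get $Y^{(i)}$. For $i=0,\dots,M-1$ in turn, let $q$ be the coalition weights conditioned on $H\ni i$, and record $m^{(i)}=\sum_Hq(H)v_H$. Then update $q$ by $Y^{(i)}$, keeping the total weight of $\{H\ni i\}$ fixed.
4. Let $m$ be the mean of the points $m^{(i)}$ under the client weights. Update these weights by the average of $B$ more target reports.

**Lemma 4.1 (Aggregation).** Under the hypothesis of Lemma 3.1, consider the descent steps completed before any accident and while at least $n/2$ clients are retained. If there are $J$ such steps, then

$$
\mathbb E\sum_{\text{these steps}}\|m-P\nabla f(w)\|^2\le\frac{\varepsilon^2}{64}\,\mathbb EJ+K\varepsilon^2.
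$$

### 4.2 Final Algorithm

The final algorithm is Algorithm 1 with $m$ computed as in Section 4.1.

**Theorem 4.2 (Upper bound).** Under Assumptions 2.1 and 2.2, if $\zeta^2\le\varepsilon^2/(c_2C^2\Lambda^3)$, then

$$
T^*=O\!\left(K\Lambda+\frac{KV}{n}+C^2V\Lambda^5\right).
$$

**Discussion.** The term $KV/n$ has no logarithmic loss, and the size of the federation enters only through $\Lambda$. The biases may vary arbitrarily with $w$. The algorithm need not recover the permutations or the set $S$.

## 5 Lower Bounds

**Theorem 5.1 (Lower bound).** There is an absolute constant $c$ such that:

- (i) For every $\zeta\ge0$,
$$
T^*\ge\frac1c\left(K+\frac{KV}{n}+\frac{\min\{K,C^2\}\,V}{\Lambda^4}\right).
$$
For $n=M$, this holds under pure label switching.
- (ii) If $C\ge c\Lambda$ and $\zeta\ge c\Lambda^{3/2}\varepsilon/C$, then $T^*\ge KV/(c\Lambda^4)$, even for $n=M$.

Solving Theorems 4.2 and 5.1 for $\varepsilon^2$ gives (1).

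**Corollary 5.2 (Rotations).** Suppose $K\ge c\Lambda^6$. There is an orthogonal action of the planar rotation group on a model space with the following property. If every client's oracle is an exact copy of the target's under an unknown rotation, then $\Omega(KV/\Lambda^4)$ rounds are needed in the worst case.

The construction is in Appendix C. A gentle slope forces the model far from the origin. Certain relabelings turn this slope by an angle of about $1/C$, too little to detect. Far from the origin, that angle becomes a large displacement. Each location there carries its own hard optimization problem, and no two clients manage to query the same location.

## 6 Conclusion

Under label switching, the cluster oracle is not the limit of personalization. Relabeled peers give a full linear speedup, and not knowing their labels costs a factor $C^2$ on the squared bias and on the lower-order noise term.

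Three limitations remain. Our bounds match only up to powers of $\Lambda$. The aggregation rule of Section 4 takes time exponential in $M$, whereas Algorithm 1 is efficient. Finally, the lower bounds concern worst-case gradient oracles in high dimension, and Corollary 5.2 uses high angular frequencies. Particular losses, or access to raw samples, may allow cheaper alignment.

## References

- Ainsworth, Hayase, Srinivasa (2023). Git Re-Basin: merging models modulo permutation symmetries. ICLR.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. Math. Programming.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Math. Programming.
- Catoni (2012). Challenging the empirical mean and empirical variance. Ann. Inst. H. Poincaré.
- Chan (1998). Approximate nearest neighbor queries revisited. Discrete Comput. Geom.
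- Chayti, Karimireddy, Stich, Flammarion, Jaggi (2021). Linear speedup in personalized collaborative learning. arXiv.
- Christiano (2016). Collaborative prediction with expert advice. arXiv:1603.06265.
- Collins, Hassani, Mokhtari, Shakkottai (2021). Exploiting shared representations for personalized federated learning. ICML.
- Even, Massoulié, Scaman (2022). On sample optimality in personalized collaborative and federated learning. NeurIPS.
- Freund, Schapire, Singer, Warmuth (1997). Using and combining predictors that specialize. STOC.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim.
- Ghosh, Chung, Yin, Ramchandran (2020). An efficient framework for clustered federated learning. NeurIPS.
- Hsu, Sabato (2016). Loss minimization and parameter estimation with heavy tails. JMLR.
- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. STOC.
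- Kiselman, Levy (2026). SP-CACW: convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322.
- Liu, Wu, Wang (2019). Splitting steepest descent for growing neural architectures. NeurIPS.
- Perry, Weed, Bandeira, Rigollet, Singer (2019). The sample complexity of multireference alignment. SIAM J. Math. Data Sci.
- Philippenko, Le Bars, Scaman, Massoulié (2025). Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844.
- Pillutla, Malik, Mohamed, Rabbat, Sanjabi, Xiao (2022). Federated learning with partial model personalization. ICML.
- Rose (1998). Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. Proc. IEEE.
- Shoup (1997). Lower bounds for discrete logarithms and related problems. EUROCRYPT.
- Tupitsa, Horváth, Takáč, Gorbunov (2024). Federated learning can find friends that are advantageous. arXiv:2402.05050.
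- Wang, Yurochkin, Sun, Papailiopoulos, Khazaeni (2020). Federated learning with matched averaging. ICLR.
- Werner, He, Jordan, Jaggi, Karimireddy (2023). Provably personalized and robust federated learning. TMLR.

## A Proofs and Details for Section 3

Here $O(\cdot)$ may depend on $c_1$, but not on $c_2$.

**Accidents.** At a split, let $e=\hat g-\nabla f(w)$, and let $\Gamma_{ij}$ be the covariance of block $j$ of $\pi_i^{-1}g^{(i)}(\pi_iw)$. An accident is either of the following events.

- A robust mean of a retained client violates the error bound (2).
- The accepted $z$ satisfies $z^\top Qz>c_1\Lambda\operatorname{tr}Q$ for one of the matrices
$$
\sum_{j\ge1}e[j]e[j]^\top,\qquad \sum_{j\ge1}b^{(i)}(w)[j]\,b^{(i)}(w)[j]^\top,\qquad \sum_{j\ge1}\Gamma_{ij}\qquad(i\in S).
$$

These matrices are determined before $z$ is drawn. The target is always retained.

### A.1 Proof of Lemma 3.1

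**Step 1: The scale of a split.** The choice of $s$ gives $|y|_{(r)}^2\le s\delta^2/r$ for every $r$. Summing over $r$ and using $1+\ln C\le\Lambda$, we get

$$
s\delta^2\ge\frac{\varepsilon^2}{4\Lambda},\qquad \#\{j:|y_j|\ge\delta/4\}\le16s. \tag{4}
$$

For $j\in A$, put $y_j^*=\langle z,\nabla f(w)[j]\rangle-a_A$. Absent an accident, every retained client satisfies $|y^{(i)}_{\pi_i(j)}-y^*_j|\le h_{ij}$, where

$$
h_{ij}=|\langle z,b^{(i)}(w)[j]\rangle|+6\sqrt{z^\top\Gamma_{ij}z/u_s}.
$$

By the bound on $\zeta$ and $s\le C$,

$$
\sum_jh_{ij}^2=O\!\left(\Lambda\zeta^2+\frac{\Lambda\sigma^2}{u_s}\right)=O\!\left(\frac{\varepsilon^2}{c_2\Lambda^2sC}\right). \tag{5}
$$

Call a label *unstable* if $|y^{(0)}_j-y_j|\ge\delta/4$. Since $\|e\|^2\le36\varepsilon^2/(c_2\Lambda^2)$, we have $\sum_j(y^{(0)}_j-y_j)^2=O(\varepsilon^2/(c_2\Lambda))$. By (4), the number of unstable labels is $O(s/c_2)\le s/10$. Hence at most $17s$ labels have $|y_j^{(0)}|\ge\delta/2$, and at least $20s$ slots are empty.

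**Step 2: Progress.** Call a cell *spoiled* if more than a quarter of its labels are unstable. Spoiled cells contain at most $4s/10$ labels in total.

In an unspoiled cell $A$, each stable label of the upper part has $y_j>0$. At most $|A|/2$ labels exceed the median, so the upper part has size at most $3|A|/4$. The same holds for the lower part.

At least $s$ labels have $|y_j|\ge\delta$. At least $s/2$ of them are stable and lie in unspoiled cells. Each of these enters an upper or lower part, so its cell shrinks to at most $3/4$ of its size. The partition is therefore strictly refined, and $\sum s\le2C\log_{4/3}C\le7C\Lambda$. This proves (a).

**Step 3: Agreement.** Condition on everything except the choice of slot. Let $\omega=\delta/(160s)$ be the slot width, and put $e_j=h_{ij}+h_{0j}$. A retained client $i$ can be lost only if

$$
e_j\ge\big||y^{(0)}_j|-\theta\big|\quad\text{for some }j. \tag{6}
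$$

The right side is at least $\omega/2$, because the chosen slot is empty. So a label with $e_j<\omega/2$ satisfies (6) for no empty slot. Any other label satisfies it for at most $2e_j/\omega+1\le8e_j^2/\omega^2$ slots. By (4) and (5), the probability of (6) is at most

$$
\frac{8\sum_je_j^2}{20s\,\omega^2}=O\!\left(\frac{\Lambda s^2}{\varepsilon^2}\cdot\frac{\varepsilon^2}{c_2\Lambda^2sC}\right)=O\!\left(\frac{s}{c_2C\Lambda}\right).
$$

By (a), these conditional probabilities sum to $O(1/c_2)\le1/100$ along every run. Under pure label switching, $h_{ij}$ does not depend on $i$, so (6) is the same event for all clients. This proves (b).

**Step 4: Accidents are rare.** Split is called only if $\|\hat g-P\hat g\|^2\ge\varepsilon^2/2$. A sum of squares is smallest about the mean, so

$$
\sum_jy_j^2\ge W:=\sum_{j\ge1}\langle z,(\hat g-P\hat g)[j]\rangle^2.
$$

Here $\mathbb EW\ge\varepsilon^2/2$ and $\mathbb EW^2\le3(\mathbb EW)^2$. By Paley–Zygmund, each draw of $z$ is accepted with probability at least $1/12$.

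For nonzero $Q\succeq0$, Jensen's inequality gives $\mathbb E\exp(z^\top Qz/(4\operatorname{tr}Q))\le\sqrt2$. Each Gaussian accident therefore has probability at most $12\sqrt2\,e^{-c_1\Lambda/4}$. By (a), there are $O(K+MC^2)=O(MK)$ opportunities for a first accident. Together with (2), a union bound gives probability at most $1/50$ for large $c_1$. ∎

## B Proofs and Details for Section 4

### B.1 One Update

**Lemma B.1.** Let $\mu$ and all the points $v_a$ lie in a ball of radius $\rho$. Suppose $\|\mathbb EY-\mu\|\le\zeta$ and $\mathbb E\|Y-\mu\|^2\le\rho^2$. Then the update (3) satisfies, for every $a$,

$$
\|\bar v-\mu\|^2\le\|v_a-\mu\|^2+2\zeta^2+2\lambda\,\mathbb E\ln\frac{q^+(a)}{q(a)}.
$$

*Proof.* We have $\kappa_a\le1/4$ and $1+x+x^2\ge3/4$, so the update is well defined for every $Y$. Since $\mathbb E\|Y-\bar v\|^2\le9\rho^2$, we have $\mathbb Ex_a^2\le\kappa_a$. Also $\sum_aq(a)x_a=0$. The normalizer thus has mean at most $1$, and its logarithm has mean at most $0$.

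From $(1+x+x^2)(1-x+x^2)\ge1$ we get $\ln(1+x+x^2)\ge x-x^2$. Subtracting $\kappa_a$ inside the logarithm costs at most $2\kappa_a$. With $r=\|v_a-\bar v\|$, it follows that

$$
\lambda\,\mathbb E\ln\frac{q^+(a)}{q(a)}\ge\langle\mathbb EY-\bar v,v_a-\bar v\rangle-\frac{r^2}4\ge\langle\mu-\bar v,v_a-\bar v\rangle-\zeta^2-\frac{r^2}2.
$$

The last expression equals $\frac12\|\bar v-\mu\|^2-\frac12\|v_a-\mu\|^2-\zeta^2$. ∎

### B.2 Proof of Lemma 4.1

Write $\mu=P\nabla f(w)$. For large $c_2$, we have $36k\sigma^2/B\le\rho^2$ and $\zeta^2+\sigma^2/B\le\rho^2$. Thus $\mu\in\mathcal B$ in every counted step. Whether a step is counted is decided before the samples of steps 2–4 are drawn.

The splits divide the run into at most $C$ phases. Within a phase, the set $S'$ of retained clients is fixed. Projection onto $\mathcal B$ does not increase the distance to $\mu$, so conditionally on the past,

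$$
\mathbb E\|v_{S'}-\mu\|^2\le\zeta^2+\frac{2\sigma^2}{Bn}.
$$

For $i\in S'$, the vector $Y^{(i)}$ is conditionally independent of the points and weights used at its turn. Apply Lemma B.1 there with $a=S'$. The weight of $S'$ changes only at the turns of its members. The logarithms therefore telescope over the phase, with sum at most

$$
\ln\Big(M\tbinom M{|S'|}\Big)\le2|S'|\ln M.
$$

Next apply Lemma B.1 in step 4 with $a=i$, for each $i\in S'$. For each $i$, these logarithms sum to at most $\ln M$ over the phase.

Chain the two inequalities, average over $i\in S'$, and sum over steps and phases. The number of steps is bounded, so expectations may be summed. We obtain

$$
\mathbb E\sum\|m-\mu\|^2\le\Big(5\zeta^2+\frac{2\sigma^2}{Bn}\Big)\mathbb EJ+6\lambda C\ln M.
$$

The bracket is at most $\varepsilon^2/64$ for large $c_2$, and the last term is at most $K\varepsilon^2$. ∎

### B.3 Proof of Theorems 3.2 and 4.2

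Stop the run at the first accident, or when fewer than $n/2$ clients are retained. For Theorem 3.2, stop as soon as any client is lost. In that case the plain average has mean squared error at most $\sigma^2/(BM)$, so the inequality of Lemma 4.1 also holds. By Lemma 3.1 and Markov's inequality, the run is stopped with probability at most $1/25$.

Let $I$ be the number of iterations begun. Call an iteration *flat* if $\|\mu\|\le\varepsilon/4$, where $\mu=P\nabla f(w)$. Absent an accident, a check has error at most $\varepsilon/8$. Hence any returned point has $\|\nabla f(w)\|\le\varepsilon$, and every flat check splits or ends the run. There are at most $C$ flat checks. Each iteration is a check with probability $C/K$, so the expected number of flat iterations is at most $K$.

Since $m\in E$, smoothness gives

$$
f(w-m/L)\le f(w)-\frac{\|\mu\|^2-\|m-\mu\|^2}{2L}.
$$

Each non-flat iteration is a descent step with probability at least $1/2$, and at most one descent step is interrupted. Summing and applying Lemma 4.1 gives

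$$
\frac1{16}\Big(\frac{\mathbb EI-K}{2}-1\Big)\le2K+\frac{\mathbb EI}{64}+K.
$$

Thus $\mathbb EI\le200K$, and the expected number of checks is at most $200C$. By Markov's inequality, with probability at least $2/3$ the run is not stopped, returns a point, and makes at most $4000C$ checks.

On this event, the descent steps take $O(KB)=O(K\Lambda+KV/n+CV\Lambda^2)$ rounds. The checks take $O(CV\Lambda^3)$ rounds. By Lemma 3.1(a), the splits take $\sum ku_s=O(C^2V\Lambda^5)$ rounds. Algorithm 1 only averages, sorts, compares distances and draws Gaussian vectors, which gives the claim on computation. ∎

## C Proofs and Details for Section 5

Notation is local to this appendix. It suffices to build instances with smoothness $O(1)$, gap at most $K/c$ and variance at most $V/16$, on which reaching $\|\nabla f\|<1/2$ is hard. Rescaling so that gradients are multiplied by $4\varepsilon$ and the smoothness is $L$ then gives the stated parameters. Clients outside $S$ return zero. We may assume $T\le KV$.

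The chain with a randomly masked link follows Carmon et al. (2020) and Arjevani et al. (2023). We also use shifted grids (Chan, 1998) and a collision argument in the style of Shoup (1997).

### C.1 The Hard Objective

Take $D=\Theta(\Lambda)$ large enough that $(D+1)(MKV+1)^2(3/4)^D\le1/20$. Let

$$
N=\lfloor K/(c_4D^{5/2})\rfloor,\qquad R=c_3D^{3/2}N,
$$

where $c_3$ and then $c_4$ are large constants. Fix an integer $m$ with $3\le m\le\sqrt N$, and integers $m_1,\dots,m_D\in[m/2,m]$.

The variables are $x=(x_1,\dots,x_D)\in\mathbb C^D\cong\mathbb R^{2D}$ and $y_1,\dots,y_N\in(\mathbb R^q)^{D+1}$, with $q$ large. A vector $s\in\{0,1\}^D$ acts by multiplying $x_j$ by $\omega_j^{s_j}$, where $\omega_j=e^{2\pi\mathrm i/m_j}$. It fixes $y$.

When all $m_j=m$ and $mD\le C$, this action is a relabeling. Take scalar label blocks, form $D$ groups of $m$ labels, and let

$$
x_j=\sqrt{2/m}\,\sum_{a=0}^{m-1}w[j,a]\,\omega_j^a.
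$$

These are orthonormal real coordinates, and a cyclic shift of group $j$ multiplies $x_j$ by $\omega_j$. The shared block is $y$, and the objective ignores the remaining coordinates.

Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $h:\mathbb R\to[0,3]$ with bounded derivatives. Require $\psi=0$ on $(-\infty,1/4]$, $\psi=1$ on $[1/2,\infty)$, and $h'=1$ on $[-1,1]$. Define

$$
\chi_r(v)=v\,\big(1-\psi(\|v\|/(4r))\big).
$$

This map is the identity for $\|v\|\le r$ and has norm at most $2r$. Its first two derivatives have norms $O(1)$ and $O(1/r)$ in every dimension.

**Directions that depend on the location.** Put $\vartheta_j=m_j\arg(x_j)/(2\pi)\in\mathbb R/m_j\mathbb Z$. For $\ell=0,\dots,D$, define a box index and a bump by

$$
Q_\ell(x)=\Big(\big\lfloor\vartheta_j-\tfrac{\ell}{D+1}\big\rfloor\Big)_{j\le D}\in\prod_j\mathbb Z_{m_j},\qquad
\beta_\ell(x)=\prod_j\psi\Big((D+1)\operatorname{dist}\big(\vartheta_j-\tfrac\ell{D+1},\mathbb Z\big)\Big).
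$$

For each $j$, at most one $\ell$ has its $j$-th factor below $1$. Hence some $\beta_\ell$ equals $1$, and $\|\beta\|\ge1$.

Draw a table of independent uniform unit vectors $U_{\ell,Q,k}\in\mathbb R^q$. For $k=1,\dots,N$, define the unit vector

$$
u_k(x)=\Big(\frac{\beta_\ell(x)}{\|\beta(x)\|}\,U_{\ell,Q_\ell(x),k}\Big)_{\ell=0}^D.
$$

It is smooth wherever all $x_j\ne0$, because $\beta_\ell$ vanishes near the boundaries of its boxes.

At any point, each $\vartheta_j$ contributes to the derivatives of at most one bump. So the first two derivatives of $\beta$ in $\vartheta$ have norms $O(D^{3/2})$ and $O(D^3)$. Where all $|x_j|\ge R/4$, the first two derivatives of $u_k$ in $x$ therefore have norms $O(\gamma)$ and $O(\gamma^2)$, with

$$
\gamma=\frac{D^{3/2}m}{R}\le\frac1{c_3\sqrt N}.
$$

**The objective.** Let $r_0$ be a large absolute constant. Put $t_0=1$ and $t_k=\langle u_k(x),\chi_{r_0}(y_k)\rangle$, and define

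$$
A(x)=\prod_j\psi(|x_j|/R),\qquad G=\sum_{k=1}^N\psi(t_{k-1})h(t_k),
$$

$$
f(x,y)=-\sum_j\langle1,\chi_R(x_j)\rangle+\frac12\sum_k\|y_k\|^2-A(x)\,G.
$$

Here $1\in\mathbb C$ is a unit vector of the plane, and $AG=0$ wherever $A=0$. We call the first sum the *slope*.

We have $f(0)=0$ and $f\ge-2RD-3N$, so the gap is $O(D^{5/2}N)$, as required.

To check smoothness, note that $G$, as a function of $t$, has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The Jacobian of $t$ has norm $O(1+\gamma\sqrt N)=O(1)$. For a direction $v$,

$$
\sum_k|\nabla^2t_k[v,v]|=O\Big(\sum_k(\|v_{y_k}\|+\gamma\|v_x\|)^2\Big)=O(\|v\|^2).
$$

Thus $\|\nabla^2G\|=O(1)$, $\|\nabla G\|=O(\sqrt N)$ and $G\le3N$. Also $\|\nabla A\|=O(\sqrt D/R)$ and $\|\nabla^2A\|=O(D/R^2)$. By the product rule, $f$ is $O(1)$-smooth.

**Lemma C.1.** If $\|\nabla f(x,y)\|<1/2$, then $A(x)=1$ and $t_N>1/2$.

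*Proof.* If $A(x)=0$, then $\nabla(AG)=0$ and some $|x_j|<R$. The slope has gradient of norm $1$ in that plane, a contradiction. So $A(x)>0$.

Let $d_k=\partial G/\partial t_k$. Then $\psi(t_{k-1})h'(t_k)\le d_k\le O(1)$. The gradient $\nabla_{y_k}f$ differs from $y_k$ by a vector whose norm is bounded independently of $r_0$. For large $r_0$, this forces $\|y_k\|<r_0$. Therefore

$$
e_k:=\nabla_{y_k}f=y_k-Ad_ku_k.
$$

Let $u_k'$ be the Jacobian of $u_k$. Since $\|u_k\|=1$, we have $(u_k')^\top u_k=0$, and so $(u_k')^\top y_k=(u_k')^\top e_k$. Consequently, for large $c_3$,

$$
\|\nabla_x(AG)\|=\Big\|G\nabla A+A\sum_kd_k(u_k')^\top e_k\Big\|=O\Big(\frac{N\sqrt D}{R}+\gamma\sqrt N\Big)\le\frac12.
$$

If some $|x_j|\le R$, the slope again has gradient of norm $1$ in that plane, which gives $\|\nabla f\|\ge1/2$. Hence all $|x_j|>R$ and $A=1$.

Now $\langle e_k,u_k\rangle=t_k-d_k$, so $t_k>d_k-1/2\ge-1/2$. Suppose $t_{k-1}>1/2$ and $t_k\le1/2$. Then $d_k\ge1$, which gives $t_k>1/2$, a contradiction. Induction from $t_0=1$ completes the proof. ∎

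### C.2 The Oracles

Let $k^*$ be the largest $k\ge0$ with $t_k>1/4$. The terms of $AG$ with $k\ge k^*+2$ have zero gradient. The target's oracle returns $\nabla f$ with two changes.

- The gradient of the term $A\psi(t_{k^*})h(t_{k^*+1})$, if present, is multiplied by $\xi/p$. Here the *coin* $\xi$ is Bernoulli with mean $p=\min\{1,c/V\}$.
- In the slope, each vector $1$ is replaced by $1+\mathcal N(0,\nu^2I_2)$, where $\nu^2=V/(cD)$.

This oracle is unbiased. The masked gradient has norm $O(1)$, so the variance is $O((1-p)/p+D\nu^2)\le V/16$ for large $c$.

Let $s_0=0$, and draw independent uniform $s_i\in\{0,1\}^D$ for the other clients of $S$. Client $i$ has the target's oracle transformed by $s_i$. The functions $A$ and $\beta$ are invariant under this action. In the client's own coordinates, therefore, only two things change: its slope vectors are $\omega_j^{s_{ij}}+\mathcal N(0,\nu^2I_2)$, and it reads $U_{\ell,Q-s_i,k}$ in place of $U_{\ell,Q,k}$. We call this the **exact instance**.

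In the **biased instance**, each peer keeps its shifted table, but its slope vectors are $1+\mathcal N(0,\nu^2I_2)$. Its bias after alignment is $O(\sqrt D/m)$.

**Lemma C.2.** Suppose $T\le N/(20p)$. For the exact instance, suppose also that $T\le m^2\nu^2/160$. Then, for large $q$, every $T$-round algorithm outputs a point with $\|\nabla f\|\ge1/2$ with probability at least $17/20$.

*Proof.* Treat the output as a last query of client $0$. A query with $A(x)>0$ *touches* the $D+1$ boxes $(\ell,Q_\ell(x))$. Other queries touch nothing. An answer depends on the table only through the touched boxes. At each round, let $\tau_i$ be the number of earlier rounds in which the coin of client $i$ was $1$.

Consider an ideal experiment with two modifications. Each client has its own independent table, indexed in its own coordinates. Also, client $i$ computes $k^*$ using only $k\le\tau_i$, and omits all terms beyond $k^*+1$. We bound three bad events in this experiment.

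*Collision.* Distinct clients $i,i'$ touch boxes $(\ell,Q)$ and $(\ell,Q')$ with $Q-s_i=Q'-s_{i'}$.

Fix $\ell$ and two query times, and name the clients so that $i\ne0$. A collision means that $Q-Q'+s_{i'}$ is a correct guess of $s_i$. In the ideal experiment, the transcript depends on $s_i$ only through the slope samples of client $i$. In the biased instance these carry no information. In the exact instance, Pinsker's inequality bounds the total variation between the sample laws for $s_{ij}=0$ and $s_{ij}=1$ by

$$
\frac{\sqrt T\,|\omega_j-1|}{2\nu}\le\frac{2\pi\sqrt T}{m\nu}\le\frac12.
$$

The bits and their samples are independent across $j$, so any guess is correct with probability at most $(3/4)^D$. By a union bound and the choice of $D$, a collision has probability at most $1/20$.

*Lucky query.* A query of client $i$ has $t_k>1/4$ for some $k>\tau_i$.

Condition on all coins. Earlier answers of client $i$ use only levels up to $\tau_i$ of its table, so the query is independent of level $k$. Hence $\mathbb Et_k^2\le4r_0^2/q$. For large $q$, Chebyshev's inequality and a union bound give probability at most $1/20$.

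*Many successful coins.* At the end, $\tau_0\ge N$. This has probability at most $pT/N\le1/20$.

Couple the real and ideal experiments by using the same shifts, coins, Gaussians and algorithmic randomness, and by drawing the entries of each box when it is first touched. Until a collision, different clients read disjoint parts of the real table. Until a lucky query, the two definitions of $k^*$ agree.

So if no bad event occurs, the experiments have the same output, and there $A=0$ or $t_N\le1/4$. Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem 5.1

**The terms $K+KV/n$.** These are known (Carmon et al., 2020; Arjevani et al., 2023), and they also follow from our chain. Drop $x$, set $A=1$, use fixed independent random unit vectors $u_k$, and take $N=\Theta(K)$. Give all $n$ clients this oracle. By the lucky-query argument, a round reveals at most one new level, and does so with probability at most $\min\{1,np\}$. A stationary point needs level $N$, so $T^*=\Omega(K+KV/n)$.

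**The bound $T^*=\Omega(V)$.** Let $x=(w[1]-w[2])/\sqrt2$ and $f_\pm=\sqrt{1+(x\mp2)^2}$, with Gaussian noise of variance $V/16$ along $x$. Interchanging labels $1$ and $2$ exchanges these two functions. Give every peer $f_+$, and give the target either one. The sets $\{\|\nabla f_\pm\|<1/2\}$ are disjoint, while the two transcripts have KL divergence $O(T/V)$. Success in both cases requires $T=\Omega(V)$.

**Part (i).** Take $m_j=m=\min\{\lfloor C/D\rfloor,\lfloor\sqrt N\rfloor\}$. If $m<3$, then $\min\{K,C^2\}/\Lambda^4=O(1)$, and the bound $\Omega(V)$ suffices. Otherwise, Lemma C.2 for the exact instance gives

$$
T^*=\Omega\big(\min\{NV,\ m^2V/D\}\big)=\Omega\big(\min\{K,C^2\}\,V/\Lambda^4\big).
$$

**Part (ii).** Use the same $m$. If $m=\lfloor\sqrt N\rfloor$, the preceding argument already gives $\Omega(KV/\Lambda^4)$. Otherwise $m=\lfloor C/D\rfloor\ge3$. After rescaling, the biased instance has bias $O(\varepsilon D^{3/2}/C)\le\zeta$. Lemma C.2 then gives $T^*=\Omega(NV)=\Omega(KV/\Lambda^4)$. ∎

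### C.4 Proof of Corollary 5.2

Take $m=\lfloor\sqrt N\rfloor$. The interval $(m/2,m]$ contains $\Omega(m/\ln m)$ primes, which is at least $D$ when $K\ge c\Lambda^6$. Let $m_1,\dots,m_D$ be distinct such primes, with product $\Pi$.

Let the rotation by angle $\phi$ multiply $x_j$ by $e^{\mathrm i\phi\Pi/m_j}$ and fix $y$. The angle $2\pi a/\Pi$ multiplies $x_j$ by $\omega_j^a$. By the Chinese remainder theorem, every $s\in\{0,1\}^D$ is realized by a rotation. Lemma C.2 for the exact instance gives the lower bound $\Omega(NV/D)=\Omega(KV/\Lambda^4)$. ∎
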